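# Aggregation–Diffusion Flows Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks acting on probability measures are often designed as discretized Wasserstein gradient flows. Their known universality theorems, however, rely on hidden coordinates or on layers that are not gradient steps. We prove that the gradient flows themselves are universal. In every dimension $d$, the solution map of the aggregation–diffusion equation approximates every continuous map between probability measures, uniformly over all inputs supported in a given ball. The particles have no state besides their position. Only $d+3$ scalars vary in time: the strength and range of a Gaussian pair potential, and the depth and position of a Gaussian well. We also determine exactly which maps can be approximated without the well. For $d\le5$ they are all the continuous maps that commute with isometries and preserve the barycenter, and this fails for $d\ge6$. The proof makes a population of identical particles record its own law in a vanishing fraction of its mass, and then compute with that record.

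## 1 Introduction

Many learning problems ask for a map between distributions, such as the map from the initial state of a cell population or a flock to its later state. De Bie, Peyré and Cuturi (2019) proposed to learn such maps by stacking blocks $X\mapsto\mathbb E'f(X,X')$, where $X'$ is an independent copy of $X$. They proved that these stochastic deep networks, when supplied with noise, are universal. Their construction bins the input on a grid, so its width grows with the accuracy. They also observed that when the width is the data dimension and $f$ is a gradient step, the network discretizes a Wasserstein gradient flow.

We ask whether universality survives in this second, physically meaningful regime. With diffusion and an external potential included, the flow is the aggregation–diffusion equation
$$
\partial_t\rho=\Delta\rho+\operatorname{div}\big(\rho\,\nabla(V_t+W_t*\rho)\big),\qquad\rho_0=\alpha.\tag{1}
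$$
There are reasons for doubt. The particles carry no labels and no memory, and their pair forces are reciprocal. Any intermediate result must be stored in the very density that is being transformed. We show that (1) is nevertheless universal.

### 1.1 Previous works

**Universality over measures.** Furuya, de Hoop and Peyré (2024) approximate continuous in-context maps by transformers whose embedding dimension exceeds the data dimension but does not depend on the accuracy. Lavenant and Savaré (2026) study which transformations of measures admit transport representations. Furuya, Nelsen and Cole (2026) approximate arbitrary continuous measure-to-measure maps by measure-dependent push-forwards and by transformers, for suitable non-atomic or smoothed inputs. None of these constructions is a gradient flow in the data space.

**Control of densities.** One density can be steered by an external field (Duprez, Morancey and Rossi, 2017; Chen, 2021). Agrachev and Letrouit (2024) obtain generic controllability for finitely many particles. Closest to our goal, Geshkovski, Rigollet and Ruiz-Balet (2024) use one transformer flow to match finitely many input measures to finitely many targets. Here one control must serve an infinite-dimensional set of inputs.

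**Gradient flows as models.** Hashimoto, Gifford and Jaakkola (2016) fit (1) with $W=0$ to population snapshots, and Terpin et al. (2024) also learn $W$. Radial pair potentials drive the equivariant flows of Köhler, Klein and Noé (2020), and the self-assembly designs of Cohn and Kumar (2009), both for finitely many particles.

### 1.2 Contributions

Our first contribution is the universality of (1) in every dimension, with finitely many scalar controls (Theorem 1). The second is an exact description of the maps obtained from radial pair forces and diffusion alone (Theorem 2). Euclidean symmetry and conservation of the barycenter are the only constraints exactly when $d\le5$ (Theorem 3). The third is a set of consequences for snapshot data, recurrent networks and shape formation (Section 4).

The main new ingredient is a write–read cycle (Proposition 2). It copies the current law onto light concentric spheres, which then act on the remaining mass as programmable external fields.

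### 1.3 Notations

We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, with the Wasserstein distance $\mathcal W_2$, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The vector $G$ is an independent standard Gaussian, with density $\gamma$. The unit sphere $\mathbb S$ carries the uniform probability $d\omega$.

An *input class* $K$ is a weakly closed set of probability measures supported in a common ball. It is compact in $\mathcal P_2$. A *family* is a continuous map $K\to\mathcal P_2$.

## 2 Gradient-Flow Architectures

### 2.1 Controlled Gradient Flows

For potentials with Lipschitz gradients, the solution $\rho_t^\alpha$ of (1) is the law of the unique solution of
$$
dX_t=-\nabla V_t(X_t)\,dt-\mathbb E'\nabla W_t(X_t-X_t')\,dt+\sqrt2\,dB_t,\qquad X_0\sim\alpha.
$$
For even $W_t$, this is the Wasserstein gradient flow of $\int\rho\log\rho+\int V_t\rho+\frac12\int(W_t*\rho)\rho$.

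**Definition 1 (Gaussian controls).** These are potentials
$$
W_t(z)=w(t)\,e^{-b(t)|z|^2},\qquad V_t(x)=u(t)\,e^{-|x-q(t)|^2},
$$
where $w,u\in\mathbb R$, $b>0$ and $q\in\mathbb R^d$ are piecewise constant in time.

**Remark 1 (Discrete networks).** The Euler–Maruyama scheme alternates additive Gaussian noise with the blocks $f(x,x')=x-\tau\nabla V_t(x)-\tau\nabla W_t(x-x')$. It converges uniformly on $K$. Our positive results therefore hold for stochastic deep networks of width exactly $d$.

**Remark 2 (Every term is needed).** Without diffusion, a Dirac mass stays a Dirac mass. Without $W$, the solution is affine in $\alpha$. Without $V$, the solution map commutes with isometries and preserves the barycenter.

### 2.2 Building Programs

**Definition 2 (Program).** A *program* is a finite sequence of steps of three kinds.

- A *pair flow* $\dot X=\mathbb E'k_t(X-X')$, with $k_t(z)=g_t(|z|)z/|z|$. The *forces* $g_t$ vanish at $0$, are uniformly Lipschitz, and are piecewise continuous in $t$ for the uniform distance.
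- A *noise step* $X\mapsto X+\sigma G$.
- An *external flow* $\dot X=-\nabla V(X)$, with $\nabla V$ Lipschitz.

A program is *central* if it has no external flow.

One has $\operatorname{Lip}k_t\le\operatorname{Lip}g_t$. The forces $g(r)=\pm r$ produce all dilations about the barycenter.

## 3 Theoretical Analysis

### 3.1 Regularity of Programs

The *cost* of a pair flow on $[s,T]$ is $c(s)=\int_s^T\operatorname{Lip}g_t\,dt$. If $\tilde X$ solves the same equation as $X$ up to an additive *defect* $e_s$, Grönwall's lemma gives
$$
\|X_T-\tilde X_T\|\le e^{2c(0)}\|X_0-\tilde X_0\|+\int_0^Te^{2c(s)}\|e_s\|\,ds.\tag{2}
$$
The same bound holds with a shared additive noise, and with an external force whose Lipschitz constant is included in the cost. So programs and solution maps of (1) are Lipschitz for $\mathcal W_2$. The following reduction is proved in Appendix A.

**Proposition 1.** *For any $T>0$, every program is a limit, uniformly on compact subsets of $\mathcal P_2$, of time-$T$ maps of (1) with Gaussian controls. For a central program one can take $V=0$.*

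### 3.2 Directional Moments

In Sections 3.2 and 3.3, $K$ consists of centered measures. The *directional moments* of a family $\beta$ are the functions
$$
M_n^\beta(\alpha,\omega)=\int(\omega\cdot y)^n\,d\beta_\alpha(y)\quad\text{on }K\times\mathbb S.
$$
We write $M_n$ when $\beta_\alpha=\alpha$. Let $P_\ell$ be the projection, in the variable $\omega$, onto spherical harmonics of degree $\ell$.

**Definition 3 (Admissible families).** Let $\mathcal A$ be the smallest algebra that contains all $M_n$, $n\ge0$, and is stable under all $P_\ell$. Write $(\alpha,\omega)\sim(\alpha',\omega')$ if every function of $\mathcal A$ agrees at these two points. A family $\mathcal F$ is *admissible* if, whenever $(\alpha,\omega)\sim(\alpha',\omega')$, the law of $\omega\cdot y$ under $\mathcal F(\alpha)$ equals the law of $\omega'\cdot y$ under $\mathcal F(\alpha')$.

By Stone–Weierstrass, the uniform closure $\overline{\mathcal A}$ consists of the continuous functions that are constant on the classes of $\sim$. It is stable under $f\mapsto\int\theta(\omega\cdot\omega')f(\cdot,\omega')\,d\omega'$ for continuous $\theta$, because for polynomial $\theta$ this operator is a combination of the $P_\ell$.

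Call a continuous function $\Phi$ on $K\times\mathbb R^d$ *basic* if $(\alpha,\omega)\mapsto\Phi(\alpha,r\omega)$ is constant on these classes for each $r\ge0$. Pointwise operations preserve basic functions. Integrating sphere by sphere shows that the Fourier transform and radial convolutions do too, when they are defined. So does the Laplacian, as a limit of radial convolutions. Hence a family is admissible if and only if its characteristic function is basic, or equivalently its Gaussian-smoothed density is basic.

### 3.3 Memory without Hidden Coordinates

**Definition 4 (Storable functions).** A family is *reachable* if it is a uniform limit on $K$ of central programs. It is *tame* if $\sup_\alpha\int e^{c|y|^2}d\beta_\alpha<\infty$ for some $c>0$. A finite set of continuous functions on $K\times\mathbb S$ is *storable* if, to any accuracy, its elements are uniformly approximated by linear combinations of the $M_n^\beta$ of a single tame reachable family $\beta$.

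Reachable families are centered, and are closed under central programs and uniform limits.

Given continuous $f_1,\dots,f_N$ and profiles $\psi_{j,t}\in C_c^\infty(\mathbb R)$, piecewise constant in $t$, consider the bounded Lipschitz field and its centered flow
$$
v_t(\alpha,x)=\sum_{j=1}^N\int_{\mathbb S}\psi_{j,t}(\omega\cdot x)\,\omega\,f_j(\alpha,\omega)\,d\omega,\tag{3}
$$
$$
\dot Y_t=v_t(\alpha,Y_t)-\mathbb E\,v_t(\alpha,Y_t),\qquad Y_0=G.\tag{4}
$$

**Proposition 2 (Write–read cycle).** *If $\{f_1,\dots,f_N\}$ is storable, then $\alpha\mapsto\operatorname{Law}(Y_T)$ is tame and reachable for every $T$.*

The proof is in Appendices B and C. The far tails of a smoothed measure encode its Laplace transform. We trap these tails on concentric spheres and collapse almost all other mass to a point. Noise reinflates this point to a tiny Gaussian, on which the spheres exert the field (3). Iterating the cycle allows nonlinear computations (Appendix D).

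**Proposition 3.** *Every finite subset of $\mathcal A$ is storable.*

### 3.4 Approximation Theorems

**Universality of gradient flows.** Our main result has no restriction on the dimension or on the target map beyond continuity.

**Theorem 1.** *Let $d\ge1$, let $K$ be any input class, and let $\mathcal F:K\to\mathcal P_2$ be continuous. For all $T,\varepsilon>0$ there are Gaussian controls such that*
$$
\forall\alpha\in K,\qquad\mathcal W_2\big(\rho_T^\alpha,\mathcal F(\alpha)\big)\le\varepsilon.
$$

The controls do not depend on $\alpha$, and $K$ may be the set of all probability measures on a ball. We prove the theorem at the end of this section, after settling the case $V=0$.

**The power of pair forces.** When $V=0$ the equation commutes with translations, so we may consider centered inputs.

**Theorem 2.** *Let $K$ be an input class of centered measures, $\mathcal F$ a family and $T>0$. The following are equivalent.*

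1. *$\mathcal F$ is a uniform limit of time-$T$ maps of (1) with $V=0$ and Gaussian controls.*
2. *The same holds with arbitrary radial $W_t$, piecewise constant in time and with Lipschitz gradients.*
3. *$\mathcal F$ is centered and admissible.*

*Proof.* Clearly 1 implies 2.

*2 implies 3.* The barycenter is conserved because $\nabla W_t$ is odd. Admissibility passes to limits. By (2) and the approximations of Appendix A, we may therefore assume that each $W_t$ is a finite sum of Gaussians, and replace $\alpha$ by a Gaussian smoothing.

Let $\mathcal B$ be the closed subspace of $C(K;L^1)$ whose elements have basic Fourier transform. The initial datum lies in $\mathcal B$, since moments determine compactly supported laws. Smoothed elements of $\mathcal B$ are basic and dense in $\mathcal B$. For such $\rho$, and $\Phi=W_t*\rho$, the function
$$
2\operatorname{div}(\rho\nabla\Phi)=\Delta(\rho\Phi)+\rho\Delta\Phi-\Phi\Delta\rho
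$$
is basic. So the quadratic map $\rho\mapsto e^{s\Delta}\operatorname{div}(\rho\nabla W_t*\rho)$, which has norm $O(s^{-1/2})$ on $L^1$, preserves $\mathcal B$. The Picard iterates of Duhamel's formula for (1) thus stay in $\mathcal B$. They converge on time intervals of a fixed length, since the mass stays equal to $1$. Hence the solution is admissible at all times.

*3 implies 1.* By Proposition 1 it suffices to show that $\mathcal F$ is reachable.

(i) Smooth $\mathcal F(\alpha)$ slightly, multiply its density by a wide radial cutoff, normalize and recenter. This changes $\mathcal F$ uniformly little, since $\mathcal F(K)$ is compact. Admissibility is preserved: the first three operations give basic densities, and recentering a measure recenters its projections. So we may assume that $Y\sim\mathcal F(\alpha)$ satisfies $|Y|\le R$ for all $\alpha$.

(ii) We use the conditional velocity of flow matching (Lipman et al., 2023). The density of $tY+G$ is the basic function
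$$
p_t(x)=\gamma(x)\,\mathbb E\,e^{tx\cdot Y-t^2|Y|^2/2}.
$$
It solves $\partial_tp_t+\operatorname{div}(p_tv_t)=0$, where
$$
v_t(x)=\mathbb E[Y\mid tY+G=x]=\nabla\Phi_t(x),\qquad\Phi_t=t^{-1}\log(p_t/\gamma).
$$
This field is bounded by $R$, is $tR^2$-Lipschitz, is continuous down to $t=0$, and has mean zero under $p_t$. So its centered flow (4) has law $p_t$. For large $S$, contracting $p_S$ by $1/S$ gives the law of $Y+G/S$, which is close to $\mathcal F(\alpha)$. It remains to reach $p_S$.

(iii) Freeze $\Phi_t$ at the right endpoints of a fine partition of $[0,S]$, and multiply it by a smooth cutoff $\chi(|x|/R')$. As the mesh tends to $0$ and $R'\to\infty$, the gradients stay bounded and converge locally uniformly to $v_t$. By Grönwall's lemma, their centered flows converge in $L^2$, uniformly in $\alpha$.

For each of the finitely many resulting potentials $\Phi$, Fourier inversion in polar coordinates gives
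$$
\nabla\Phi(\alpha,x)=\int_{\mathbb S}\Psi(\alpha,\omega,\omega\cdot x)\,\omega\,d\omega,\qquad
\Psi(\alpha,\omega,s)=c_d\operatorname{Re}\int_0^\infty ie^{irs}\,\widehat\Phi(\alpha,r\omega)\,r^d\,dr.
$$
Since $\widehat\Phi$ is basic, $s\mapsto\Psi(\cdot,\cdot,s)$ is continuous with values in $\overline{\mathcal A}$. It vanishes at infinity, by integration by parts. A partition of unity in $s$ thus approximates $\Psi$ uniformly by sums $\sum_j\psi_j(s)f_j(\alpha,\omega)$, with $\psi_j\in C_c^\infty$ and $f_j\in\mathcal A$. The field is therefore a uniform limit of fields (3) built on $\mathcal A$, and Propositions 2 and 3 conclude. ∎

**Visible and hidden symmetries.** The next proposition, proved in Appendix E, makes admissibility explicit.

**Proposition 4.** *Assume that $d\le5$, or that the atoms of $\alpha$ span $\mathbb R^d$. If $(\alpha,\omega)\sim(\alpha',\omega')$, then $\alpha'=Q_\sharp\alpha$ and $\omega'=Q\omega$ for some $Q\in O(d)$.*

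Call $\mathcal F$ *equivariant* if $\mathcal F(Q_\sharp\alpha)=Q_\sharp\mathcal F(\alpha)$ whenever $Q\in O(d)$ and $\alpha,Q_\sharp\alpha\in K$.

**Theorem 3.** *If $d\le5$, the families described by Theorem 2 are exactly the centered equivariant ones. For every $d\ge6$ this fails, even for a class $K$ with one element.*

*Proof.* Equivariance is always necessary. For $d\le5$ it implies admissibility, by Proposition 4.

For $d\ge6$, write $x=(y,z,x'')$ with $y,z\in\mathbb R^3$, and set $r^2=|y|^2+|z|^2$. Consider Cartan's isoparametric quartic
$$
F=r^4-8|y\times z|^2,\qquad\text{for which}\quad\Delta F=0,\quad|\nabla F|^2=16r^6,\quad|F|\le r^4.
$$
Let $\alpha$ and $\beta$ be the centered probability measures on $\mathbb S$ with densities proportional to $F^2$ and $1+F$. Take $K=\{\alpha\}$ and $\mathcal F(\alpha)=\beta$.

If $Q$ preserves $\alpha$, then $F\circ Q=\pm F$. Now $F=|x|^4$ on the three-dimensional subspace $\{z=0,\ x''=0\}$. On the other hand, $F=-|x|^4$ forces $x''=0$, $|y|=|z|$ and $y\perp z$. A three-dimensional subspace of such points would be the graph of an orthogonal skew-symmetric $3\times3$ matrix, which does not exist. So $F\circ Q=F$, and $\mathcal F$ is equivariant.

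The graded algebra generated by $|x|^2$, $r^2$ and $F^2$ is stable under $\Delta$. Its restriction to $\mathbb S$ is therefore stable under all $P_\ell$. It contains the $M_n$, which are combinations of the $P_\ell(F^2)$, so it contains $\mathcal A$. Hence points of $\mathbb S$ where $F=1$ are equivalent to points where $F=-1$. But $M_4^{\mathcal F}$ is a constant plus a nonzero multiple of $F$. So $\mathcal F$ is not admissible. ∎

*Proof (of Theorem 1).* By Proposition 1 it suffices to approximate $\mathcal F$ by programs. The projection $\Pi_D$ onto a compact convex set $D$ is a limit of programs, namely of the external flows of $\frac12\operatorname{dist}(\cdot,D)^2$.

(i) We first remove all symmetries. For $d\ge2$, let $D$ be a $d$-simplex with distinct edge lengths. For $d=1$, let $D$ be a segment to the right of all input supports. Set $\beta_\alpha=(\Pi_D)_\sharp(\alpha*\gamma)$.

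This measure has support $D$ and an atom at each vertex. Its density inside $D$ is the analytic function $\alpha*\gamma$, which determines $\alpha$, and which is strictly decreasing there when $d=1$. So if an isometry maps $\beta_\alpha$ to $\beta_{\alpha'}$, it is the identity and $\alpha=\alpha'$.

(ii) The centered translates of the $\beta_\alpha$ form an input class homeomorphic to $K$. By Proposition 4, the relation $\sim$ is trivial for this class, so every family on it is admissible. By the proof of Theorem 2, central programs take $\beta$ arbitrarily close to any family with the same barycenters as $\beta$.

(iii) We may assume that all $\mathcal F(\alpha)$ are supported in a ball $\Omega$. Choose $z_\alpha$ so that $(1-\theta)\mathcal F(\alpha)+\theta\delta_{z_\alpha}$ has the barycenter of $\beta_\alpha$. This family is a limit of programs, by (ii). Its projection onto $\Omega$ is within $\sqrt\theta\operatorname{diam}\Omega$ of $\mathcal F$. Let $\theta\to0$. ∎

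## 4 Applications

### 4.1 Population snapshots

**Corollary 1.** *Let $0<t_1<\dots<t_k$ and let $\mathcal F_1,\dots,\mathcal F_k$ be families. For every $\varepsilon>0$ there are Gaussian controls with $\mathcal W_2(\rho^\alpha_{t_i},\mathcal F_i(\alpha))\le\varepsilon$ for all $\alpha\in K$ and all $i$.*

*Proof.* Project each $\mathcal F_i(\alpha)$ onto a large ball. Then mix in, with a small weight, a fixed translate of $\alpha$ lying outside that ball. This makes $\mathcal F_i$ a homeomorphism onto an input class. Set $\mathcal F_0=\mathrm{id}$ and apply Theorem 1 to $\mathcal F_i\circ\mathcal F_{i-1}^{-1}$ for $i=k,\dots,1$. Adapt each accuracy to the Lipschitz constants of the solution maps already chosen. ∎

Thus finitely many snapshots that depend continuously on the input can never refute the time-dependent model (1), unless the size of the potentials is restricted.

### 4.2 Recurrent networks

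One extra coordinate removes the time dependence. After discretization, a single block iterated with noise is then universal.

**Corollary 2.** *In Corollary 1, one may instead use the $\mathbb R^d$-marginals of the gradient flow of one fixed energy $\int\rho\log\rho+\frac12\iint J\,d\rho\,d\rho$ on $\mathbb R^{d+1}$, started at $\alpha\otimes\delta_0$. The kernel $J$ is smooth and symmetric, with Lipschitz gradient.*

*Proof.* Extend $V_t$ and $W_t$ by zero and mollify them in time, which is harmless by (2). Put
$$
J\big((x,s),(x',s')\big)=W_{(s+s')/2L}(x-x')+V_{s/L}(x)+V_{s'/L}(x')-L(s+s').
$$
As $L\to\infty$, the last coordinate satisfies $s_t/L=t+O(1/L)$ in $L^2$. The other coordinates therefore solve the equation of Section 2.1 with defect $O(1/L)$, and (2) applies. ∎

### 4.3 Shape formation

Theorem 3 with $K=\{\alpha\}$ gives a converse to Curie's symmetry principle.

**Corollary 3.** *Let $d\le5$, let $\alpha$ be compactly supported and let $\beta\in\mathcal P_2$. Radial pair forces and diffusion can steer $\alpha$ arbitrarily close to $\beta$, in any prescribed time, if and only if the barycenters agree and every isometry preserving $\alpha$ preserves $\beta$.*

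## Conclusion

Restricting stochastic deep networks to gradient flows in the data space costs no approximation power. The result is qualitative. Our controls are very large and act through exponentially small masses, so a particle implementation would need very many particles. Which maps can be reached with moderate controls remains open.

# Supplementary

## A Proof of Proposition 1

Approximations can be composed. First approximate the outer map on the compact image of the inner one. Then approximate the inner map, to an accuracy adapted to the Lipschitz constant of that first approximation. So we treat one step at a time.

**Flows.** By (2) we may take the force constant in time. Multiplying $g$ or $V$ by a smooth cutoff at scale $R$ keeps the Lipschitz constant of the force bounded. The original solution solves the truncated equation with a defect tending to $0$ as $R\to\infty$, because compact subsets of $\mathcal P_2$ are uniformly square integrable. So we may assume compact support.

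After a small uniform change, $g$ vanishes near $0$. Stone–Weierstrass, applied to $g(r)e^{r^2}/r$, then approximates $g$ uniformly by combinations of the functions $re^{-br^2}$.

Similarly, $V$ is a $C^1$ limit of functions whose Fourier transform lies in $C_c^\infty$. These are convolutions of $e^{-|x|^2}$ with Schwartz functions, hence $C^1$ limits of combinations of translates of $e^{-|x|^2}$.

The Lie–Trotter formula for Lipschitz vector fields on $L^2$ now reduces us to the flow of one Gaussian potential. Running it in a time $h$, with rescaled amplitude and with diffusion switched on, causes an error $O(\sqrt h)$. So flows can be approximated in arbitrarily short times.

**Noise and timing.** Dilate by $\lambda$, let pure diffusion act for a time $s$, and undo the dilation. This is the noise step with $\sigma=\sqrt{2s}/\lambda$, so any noise step can be given any duration. The remaining time up to $T$ is filled by a noise step with negligible $\sigma$. ∎

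## B Writing

We repeatedly use the pair flow $\mathsf C_t$ with forces
$$
g_s(r)=-\min\big(r,(2r_s-r)_+\big),\qquad r_s=\tfrac1{10}e^{-s/4},\qquad0\le s\le t.
$$
The force $g_s$ is $1$-Lipschitz and bounded by $r_s$. It equals $-r$ on $[0,r_s]$ and vanishes beyond $2r_s$. Note that $\int_0^\infty r_s\,ds=2/5$.

**Definition 5 (Record).** An *$\varepsilon$-record* of functions $f_1,\dots,f_N$ on $\mathbb S$, with weights $m_j\in(0,1]$, is the law of a vector $c+Z$ with the following properties. The vector $c$ is deterministic, $|c|\le\varepsilon$ and $\|Z\|\le\varepsilon$. Almost surely,
$$
|Z|\in\{0,\tfrac32,\tfrac52,\dots,N+\tfrac12\}\cup[N+1,\infty).
$$
Finally, for every $j$ and every $\phi$ with $|\phi|\le1$ and $\operatorname{Lip}\phi\le1$,
$$
\Big|\,m_j^{-1}\,\mathbb E\big[\phi(Z/|Z|);\,|Z|=j+\tfrac12\big]-\int\phi f_j\,d\omega\,\Big|\le\varepsilon.\tag{5}
$$

**Lemma 1.** *Let $\beta$ be a centered tame family, let $h>0$, and set $f_j(\alpha,\omega)=\int e^{jh\,\omega\cdot y}d\beta_\alpha(y)$ for $1\le j\le N$. For every $\varepsilon>0$ there are weights $m_j$ such that central programs take $\beta_\alpha$ arbitrarily close to $\varepsilon$-records of $(f_j(\alpha,\cdot))_j$ with these weights, uniformly in $\alpha$.*

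*Proof.* All estimates are uniform in $\alpha$. We first choose $\sigma$ small, and then let $t\to\infty$.

(i) *Moving the information to the tails.* A dilation and a noise step turn $Y\sim\beta_\alpha$ into $X=h\sigma^2Y+\sigma G$. The density of $X$ is that of $\sigma G$ multiplied by
$$
\mathbb E\,e^{hx\cdot Y-h^2\sigma^2|Y|^2/2}.
$$
As $\sigma\to0$, this factor tends to $\mathbb Ee^{hx\cdot Y}$ locally uniformly in $x$.

Let $m_j=\mathbb P(j<\sigma|G|<j+1)$. Conditionally on this event, $\sigma|G|$ concentrates at $j$. Moving the two bounds by $o(\sigma^2)$ changes the probability by $o(m_j)$. Hence, if $\theta=o(\sigma^2)$ and an event $E_j$ satisfies
$$
\{j+\theta<|X|<j+1-\theta\}\subset E_j\subset\{j-\theta<|X|<j+1+\theta\},\tag{6}
$$
then $m_j^{-1}\mathbb E[\phi(X/|X|);E_j]\to\int\phi f_j\,d\omega$, uniformly over $|\phi|\le1$.

(ii) *Collapsing the bulk.* The *bulk* consists of the particles with $|X|\le1/25$. The others have total mass $\kappa\le e^{-c_0/\sigma^2}$ for some $c_0>0$. Run $\mathsf C_t$ and put $\eta=e^{-t/2}$.

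While the bulk has diameter at most $r_s$, the difference $z$ of two bulk particles satisfies $|\dot z+(1-\kappa)z|\le\kappa|z|$. So the diameter decays at a rate at least $1/2$. It stays below $r_s$ and ends below $\eta/10$.

Since $X$ is centered, the barycenter $c$ of the bulk is initially $O(\sqrt\kappa)$. Internal forces cancel, so its speed is at most $\kappa\sup|g|$. Thus $|c|=O(\sqrt\kappa)$, both here and in step (iii).

The region $|x|\ge1/2$ is out of range of the bulk. There the velocity field is bounded by $\kappa r_s$ and is $\kappa$-Lipschitz. So a trajectory that starts or ends in $|x|\ge3/4$ moves by at most $\kappa$, and the final density in that region is at most $C_\sigma e^{d\kappa t}$.

Call a particle *exceptional* if it ends within $2\eta$ of one of the spheres $|x-c|=1,\dots,N+1$. The exceptional mass is at most $C_\sigma e^{d\kappa t}\eta$, which tends to $0$ as $t\to\infty$.

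(iii) *Trapping the tails.* Let $\mathcal Z=\{0,1,\frac32,2,\dots,N+1\}$. Let $\zeta(r)=\pm\operatorname{dist}(r,\mathcal Z)$, negative on $(0,1)$ and changing sign at each later point of $\mathcal Z$. Run the force
$$
g=\max\big(-1,\min(1,\zeta/\eta)\big)
$$
for a time $2$. As in (ii), the diameter of the bulk does not increase.

For any particle put $z=x-c$. When $\operatorname{dist}(|z|,\mathcal Z)\ge2\eta$,
$$
\Big|\dot z-\operatorname{sign}\zeta(|z|)\,\frac z{|z|}\Big|\le3\kappa+\frac\eta{5|z|}\le\frac15.
$$
Moreover, the tangential velocity is $O(\kappa+\eta)$ whenever $|z|\ge1$. So non-exceptional particles behave as follows.

- Those starting with $|z|<1$ end with $|z|\le2\eta$.
- Those starting with $j<|z|<j+1$ end within $2\eta$ of the radius $j+\frac12$. Their direction changes by $O(\kappa+\eta)$.
- Those starting with $|z|>N+1$ stay in that region.

Move the first two kinds radially to their exact radii, and move the exceptional particles to $c$. This changes the final state by $o(1)$ in $L^2$ as $t\to\infty$.

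The resulting vector $c+Z$ has $Z=0$ on the bulk and $|Z|\le|X|+3$ elsewhere. The event $\{|Z|=j+\frac12\}$ satisfies (6) with $\theta=O(\sqrt\kappa+\eta)$, and on it $Z/|Z|=X/|X|+O(\sqrt\kappa+\eta)$. So $c+Z$ is an $\varepsilon$-record for small $\sigma$ and all large $t$. ∎

## C Reading

Call the heavy central cluster of a record its *core*. Two difficulties arise. First, the light spheres recoil much more than the core when they act on it. We therefore magnify the core after each action, which makes the previous recoil negligible. Second, the core dilates at a rate proportional to its mass, which depends on $\alpha$. The next lemma cancels this dependence, in the spirit of the compensating pulses of ensemble control (Li and Khaneja, 2006).

Fix a Lipschitz function $\Theta$ with $\Theta(u)=0$ for $u\le1/2$ and $\Theta(u)=1/u$ for $u\ge3/4$. Let $\Lambda$ be large and $t=\Lambda^{3/2}$. The *magnification from $\delta$ to $\delta'$* has three phases:

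1. the flow $\mathsf C_t$;
2. the force $r\,\Theta(-t^{-1}\log r)$, for a time $\log(\delta'/\delta)$;
3. the inverse of $\mathsf C_t$, which has forces $-g_{t-s}$.

**Lemma 2.** *Let $\Lambda^{-C_0}\le\delta\le\Lambda^{-2}$ and $\delta<\delta'\le1$, where $C_0$ is fixed and $\Lambda\to\infty$. Let $E$ be an event of probability $a\ge0.99$. On $E$ assume that $X=c+\delta Y$, with $\mathbb E[Y|E]=0$ and $|Y|\le2\Lambda$. Off $E$ assume that $|X-c|\ge1$. The magnification has cost $O(\Lambda^{3/2})$, and the following hold uniformly over such $X$.*

*(a) If $\delta'\le\Lambda^{-2}$, the output on $E$ is $c+\delta'\tilde Y$, with $\mathbb E[\tilde Y|E]=0$ and $\sup|\tilde Y-Y|=o(1)$. Off $E$, every particle is displaced by at most $e^{-t/3}$.*

*(b) If instead $\mathbb P(|Y|>u\mid E)\le C_1e^{-u^2/4}$ for all $u\ge0$, the same description holds up to an $L^2$ error $C\delta'^2$, where $C$ depends only on $C_1$.*

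*Proof.* The force of phase 2 has a bounded Lipschitz constant and vanishes for $r\ge e^{-t/2}$. This gives the cost.

Consider first the *decoupled* evolution. In it, particles in $E$ do not interact with the others, and the force within $E$ is exactly $-r$ in phase 1 and $r$ in phase 3.

On $E$, phase 1 multiplies $X-c$ by $e^{-at}$. In phase 2 write $X=c+e^{-at}\xi$, so that
$$
\dot\xi=a\,\mathbb E'\big[(\xi-\xi')\,\Theta\big(a-t^{-1}\log|\xi-\xi'|\big)\,\big|\,E'\big].
$$
As long as $\sup|\xi|\le3\Lambda\delta e^s$ at time $s$, the argument of $\Theta$ exceeds $3/4$, and $|a\Theta-1|\le2t^{-1}\big|\log|\xi-\xi'|\big|$. The vector $\xi$ stays conditionally centered, so
$$
\dot\xi=\xi+O\big(t^{-1}\Lambda\delta e^s\log\Lambda\big).
$$
Integration gives $|e^{-s}\xi/\delta-Y|=O(t^{-1}\Lambda\log^2\Lambda)=o(1)$, which also maintains the bound on $\xi$. Phase 3 multiplies $X-c$ by $e^{at}$, and yields $c+\delta'\tilde Y$.

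Off $E$, phases 1 and 3 are inverse flows, with Lipschitz constant at most $e^{2(1-a)t}\le e^{t/50}$ in the supremum norm. Phase 2 moves particles by $O(e^{-t/2}\log\Lambda)$. So the net displacement is at most $e^{-t/3}$. At intermediate times the displacement is at most $1/100$.

In phases 1 and 2, the decoupled evolution is the true one. Indeed, the two groups are out of range of each other, and during phase 1 the particles of $E$ stay within $r_s/2$ of $c$. In case (a) the same is true in phase 3, which proves (a).

In case (b), consider phase 3 when a time $s$ remains. A particle of $E$ is then at $c+e^{-as}\delta'\tilde Y$. Those farther than $r_s/2$ from $c$ have mass
$$
p_s\le C\exp\big(-c_1e^s/\delta'^2\big)
$$
for an absolute constant $c_1>0$. The true and decoupled forces differ only for pairs containing such a particle. The difference is at most $1+|\tilde Y|\mathbf 1_E+|\tilde Y'|\mathbf 1_{E'}$. By Cauchy–Schwarz the defect has norm at most $Cp_s^{1/4}$, so (2) bounds the error by
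$$
C\int_0^\infty e^{2s}p_s^{1/4}\,ds\le C\delta'^2.\qquad∎
$$

**Lemma 3.** *Fix profiles $\psi_{j,t}$ on $[0,1]$, a bound $M$ and an accuracy $\varepsilon_1>0$. There is $\varepsilon>0$ with the following property. For any weights $m_j$, one central program takes every $\varepsilon$-record with these weights, of any functions $|f_j|\le M$, to within $\varepsilon_1$ of the law of $Y_1$ in (3)–(4).*

*Proof.* Constants $C$ depend only on $d$, $N$, $M$ and the profiles. Put $m=\min_jm_j$ and $E=\{Z=0\}$, so that $\mathbb P(E)\ge1-\varepsilon^2$. Fix an integer $n$ and $\delta_*\in(0,1)$. Set $\tau=1/n$ and $\delta_i=\Lambda^{2(i-n-2)}$ for $0\le i\le n$. Terms $o(1)$ refer to $\Lambda\to\infty$ with all else fixed. The program is as follows.

- Add the noise $\delta_0G$.
- For $i=1,\dots,n$, magnify from $\delta_{i-1}$ to $\delta_i$. Then apply for a time $\tau$ the *pulse*
$$
g(r)=-\delta_i\sum_jm_j^{-1}\,\psi_{j,i\tau}\Big(\frac{j+\frac12-r}{\delta_i}\Big).
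$$
- Magnify from $\delta_n$ to $\delta_*$, then dilate by $1/\delta_*$.

The total cost is $O(\Lambda^{3/2})$. Let $\bar G=G\mathbf 1_{|G|\le\Lambda}$. Since $\|G-\bar G\|=O(e^{-\Lambda^2/5})$, replacing $G$ by $\bar G$ changes the output by $o(1)$, by (2). We make this replacement.

We claim that just before pulse $i$, uniformly over particles,
$$
X=c_i+\delta_iY^i\ \text{ on }E,\qquad X=c_i+Z+o(\delta_i)\ \text{ off }E,
$$
where $\mathbb E[Y^i|E]=0$ and $|Y^i-\bar G|\le Ci\tau+o(1)$. For $i=1$ this follows from Lemma 2(a), since $\Lambda\delta_0=o(\delta_1)$.

During pulse $i$, every particle moves by at most $C\delta_i\tau/m$. The pulse vanishes except at distances within $C\delta_i$ of the radii $j+\frac12$. So a core particle that starts at $c_i+\delta_iy$ feels only the spheres. Since $\delta_i|y|^2=o(1)$, its distance to a particle with $Z=(j+\frac12)\omega$ is
$$
j+\tfrac12-\delta_i\big(\omega\cdot y+O(\tau/m)+o(1)\big).
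$$
The unit vector from that particle to the core particle is $-\omega+o(1)$.

By (5), sphere $j$ has mass at most $(M+1)m_j$. So the velocity of the core particle, divided by $\delta_i$, is bounded by $C$. Applying (5) to $\omega\mapsto\psi_{j,i\tau}(\omega\cdot y)\,\omega$ shows that it equals
$$
v_{i\tau}(y)+O\big(\varepsilon(1+|y|)+\tau/m\big)+o(1).\tag{7}
$$
Let $c_{i+1}$ be the barycenter of the core after the pulse. For $i<n$, all displacements during the pulse are $o(\delta_{i+1})$, and Lemma 2(a) gives the claim for $i+1$.

By (7), the $Y^i$ follow the Euler scheme for (4), with the stated error in the field. Write the core after the last pulse as $c_{n+1}+\delta_nY^{n+1}$. Grönwall's lemma shows that, conditionally on $E$, the vector $Y^{n+1}$ is within $C(\varepsilon+\tau/m)+o(1)$ of $Y_1$ in $L^2$.

Since $|Y^{n+1}|\le|G|+C$, Lemma 2(b) applies to the last magnification. It produces
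$$
c_{n+1}+\delta_*Y^{n+1}\mathbf 1_E+Z,
$$
up to an $L^2$ error $C\delta_*^2+o(1)$. The global barycenter is conserved and has norm at most $2\varepsilon$. Also $\|Y_1\mathbf 1_{E^c}\|\le C\varepsilon$, by independence. After the final dilation, the total error is therefore at most
$$
C\big(\delta_*+\varepsilon/\delta_*+\tau/m\big)+o(1).
$$
Choose $\delta_*$ and then $\varepsilon$. Given the weights, choose $n$ and then $\Lambda$. ∎

*Proof (of Proposition 2).* Rescaling the profiles, we may take $T=1$. The family is tame because $|Y_1-G|\le2\sup|v|$.

For tame $\beta$, finite differences of $u\mapsto\int e^{u\,\omega\cdot y}d\beta_\alpha$ at the points $h,2h,\dots$ converge uniformly to the $M_n^\beta$ as $h\to0$. So $v$ is a uniform limit of fields of the form (3) built on the functions of Lemma 1, for tame reachable families $\beta$. Their centered flows converge to that of $v$, and it suffices to treat one such field.

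Given $\varepsilon_1$, take $\varepsilon$ from Lemma 3, the weights from Lemma 1, and then the reading program from Lemma 3. That program is Lipschitz, and Lemma 1 provides inputs arbitrarily close to records. The composition therefore takes $\beta_\alpha$ to within $2\varepsilon_1$ of $\operatorname{Law}(Y_1)$ for every $\alpha$. ∎

## D Proof of Proposition 3

Define $\mathsf T_kf(\alpha,\omega)=\int(\omega\cdot\omega')^kf(\alpha,\omega')\,d\omega'$, and let $H_k$ be the monic Hermite polynomials for the standard Gaussian.

**Lemma 4.** *If $n\ge3$ and $\{f_2,\dots,f_n\}$ is storable, then so is the set formed by all $\mathsf T_kf_k$, by $(\mathsf T_nf_n)^2$ and by $(\mathsf T_nf_n)(\mathsf T_{n-1}f_{n-1})$.*

*Proof.* Choose $\psi_k\in C_c^\infty$ with the same Hermite coefficients as $H_{k-1}$ up to order $2n$. To do so, cut off $H_{k-1}$ at distance $R$ and add a small correction from a fixed finite-dimensional subspace of $C_c^\infty$. As $R\to\infty$, $\psi_k\to H_{k-1}$ in $C^1_{\rm loc}$, with uniform polynomial bounds.

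Let $v$ and $Y_\tau$ be given by (3)–(4), and note that $\mathbb Ev(G)=0$. For $2\le k\le2n$, set
$$
\phi_k(x)=H_k(\omega\cdot x),\qquad h_k(\tau)=\mathbb E\phi_k(Y_\tau).
$$
By Proposition 2, the functions $h_k(\tau)$ form a storable set for each $\tau$. We have $h_k(0)=0$ and $\mathbb E\nabla\phi_k(G)=0$. Therefore
$$
h_k'(0)=\mathbb E[v\cdot\nabla\phi_k(G)],\qquad h_k''(0)=\mathbb E[(v\cdot\nabla)^2\phi_k(G)].
$$
The Gaussian identity
$$
\mathbb E[\psi(\omega'\cdot G)H_i(\omega\cdot G)]=(\omega\cdot\omega')^i\,\mathbb E[\psi(G_1)H_i(G_1)]
$$
gives $h_k'(0)=k!\,\mathsf T_kf_k$ for $k\le n$, and $h_k'(0)=0$ for $k>n$. Taylor's formula holds uniformly in $(\alpha,\omega)$. Dividing by $\tau$ or $\tau^2$ and letting $\tau\to0$, we find that the $\mathsf T_kf_k$, $h_{2n-1}''(0)$ and $h_{2n}''(0)$ are jointly storable.

Now let $R\to\infty$. The field $v$ tends to a polynomial field of degree at most $n-1$. Two Gaussian integrations by parts show that $h_k''(0)\to\mathbb E[(p\,\phi_k)(G)]$, where $p$ equals $(x\cdot v)^2$ plus a polynomial of degree at most $2n-2$. For $k=2n-1$ and $k=2n$,
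$$
\mathbb E[(p\,\phi_k)(G)]=\mathbb E[(\omega\cdot\nabla)^kp(G)]=k!\,p_k(\omega),
$$
where $p_k$ is the homogeneous part of degree $k$. On $\mathbb S$, the homogeneous parts of $x\cdot v$ of degrees $n$ and $n-1$ are $\mathsf T_nf_n$ and $\mathsf T_{n-1}f_{n-1}$. This yields the two products. ∎

*Proof (of Proposition 3).* By the Funk–Hecke formula, $\mathsf T_k$ multiplies harmonics of degree $\ell$ by
$$
c_{k\ell}=\int\omega_1^k\,Q_\ell(\omega_1)\,d\omega.
$$
Here $Q_\ell$ is the orthogonal polynomial for the law of $\omega_1$ with $Q_\ell(1)=1$. When $d=1$, only $\ell\le1$ occurs. One has $c_{k\ell}>0$ when $k-\ell$ is even and nonnegative.

For any $k_0$, the sequences $(c_{k\ell})_{k\ge k_0}$ are linearly independent. Indeed, a combination $Q$ of the $Q_\ell$ that is orthogonal to all $s^k$ with $k\ge k_0$ is orthogonal to $s^{2k_0}Q$, and so vanishes. Consequently, on polynomials of bounded degree, all the $P_\ell$ are combinations of finitely many $\mathsf T_k$ with $k\ge k_0$.

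Call a finite-dimensional space storable if it has a storable basis. The span of $M_0,\dots,M_n$ is storable, through the identity family. It suffices to show that a storable space $\mathcal E\subset\mathcal A$ can be enlarged by projections and by products.

*Projections.* Give each basis element $f$ its own finite set of exponents $k\ge2$ as above, and put $f_k=f$ for these exponents. Set the unused $f_k$ to zero. Lemma 4 shows that $\sum_\ell P_\ell\mathcal E$ is storable.

*Products.* We may now assume that $\mathcal E$ is stable under the $P_\ell$. Let $f,\tilde f\in\mathcal E$ have opposite parities in $\omega$. Take $n$ large and of the parity of $f$. Then $f=\mathsf T_nf_n$ and $\tilde f=\mathsf T_{n-1}f_{n-1}$ for some $f_n,f_{n-1}\in\mathcal E$. Use the lower exponents, as before, to retain $\mathcal E$. Lemma 4 then adds $f^2$ and $f\tilde f$. Repetition and polarization give all products. ∎

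## E Proof of Proposition 4

For fixed $\alpha$, the functions of $\mathcal A$ form the spherical version of a Laplacian algebra, whose link with equidistant foliations is due to Mendes and Radeschi (2020). The low-dimensional analysis below is in the line of Gromoll and Grove (1988) and Radeschi (2012). We need to compare two such algebras, and give a direct argument.

For $d=1$ the moments give the result, so let $d\ge2$. For $f\in\mathcal A$, write $f$ for $f(\alpha,\cdot)$ and $f'$ for $f(\alpha',\cdot)$. All derivatives are taken on $\mathbb S$. The algebra $\mathcal A$ is stable under $\Delta$, and hence under $\Gamma(f,g)=\nabla f\cdot\nabla g$.

Say that $p$ *matches* $p'$ if $(\alpha,p)\sim(\alpha',p')$. Since $P_0f\in\mathcal A$, we have $\int f=\int f'$ for all $f$. So corresponding finite tuples of functions have the same moments, the same law and the same range. By compactness, every point has a match.

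Let $k$ be the maximal rank of the gradients of these functions, and call a point *regular* if this rank is attained there. The rank is determined by the functions $\det\Gamma(f_i,f_j)\in\mathcal A$. So $k$ is the same for $\alpha$ and $\alpha'$, and matches of regular points are regular. The regular set is open and has full measure.

**Claim.** *If a regular point $p$ matches $p'$, there is $Q\in O(d)$ with $Qp=p'$ and $f'\circ Q=f$ for all $f\in\mathcal A$.*

**The claim implies the proposition.** Applied to the moments, it gives $\alpha'=Q_\sharp\alpha$. So we may assume that $\alpha'=\alpha$. Let $\mathcal H\subset O(d)$ be the stabilizer of $\alpha$. The functions $f(\alpha,\cdot)$ are $\mathcal H$-invariant, and by the claim they separate each regular orbit from all other orbits.

By Stone–Weierstrass, they approximate every continuous invariant function that vanishes off the regular set. They are therefore dense in the invariant part of $L^2(\mathbb S)$. Applying $P_\ell$ shows that they include all invariant harmonics. They thus separate all orbits, so $\omega'\in\mathcal H\omega$.

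**A common quotient.** Choose $\pi=(f_1,\dots,f_k)$ of rank $k$ at $p$, and let $\pi'=(f_1',\dots,f_k')$. Locally, $f=\bar f\circ\pi$ and $f'=\bar f'\circ\pi'$ with $\bar f,\bar f'$ analytic. We have
$$
(\partial_i\bar f)\circ\pi=\sum_j\Gamma^{ij}\,\Gamma(f_j,f),
$$
where $(\Gamma^{ij})$ is the inverse of $(\Gamma(f_i,f_j))$. By iteration, the Taylor coefficients of $\bar f$ are rational expressions in values at $p$ of elements of $\mathcal A$. Hence $\bar f=\bar f'$.

In particular, $\pi$ and $\pi'$ are Riemannian submersions onto the same local base $U$, with metric $(\Gamma^{ij})$. It suffices to find a local isometry $Q$ with $Qp=p'$ and $\pi'\circ Q=\pi$. It then extends to an element of $O(d)$, and the claim follows by analyticity.

Let $m=d-1-k$ be the dimension of the fibers. If $k=0$, any $Q$ with $Qp=p'$ works. If $m=0$, take $Q=\pi'^{-1}\circ\pi$.

Suppose that the atoms of $\alpha$ span $\mathbb R^d$. Along a curve $\omega(s)$ in a fiber, the law of $\omega(s)\cdot y$ is constant. For an atom $y_0$ of $\alpha$, the number $\omega(s)\cdot y_0$ is one of the countably many atoms of that law, so it is constant. Thus the curve is constant and $m=0$, which settles this case.

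Now let $d\le5$. Write $X,Y$ for horizontal lifts of vector fields on $U$. Let $\mathsf A_XY$ be half the vertical part of $[X,Y]$, and let $S_X$ be the shape operator of the fibers. For a horizontal orthonormal basis $(e_i)$, the submersion formulas (O'Neill, 1966) give
$$
\sec_U(e_i,e_j)=1+3|\mathsf A_{e_i}e_j|^2\quad(i\neq j),\qquad\Delta f=\Delta_U\bar f-\operatorname{tr}S_{\nabla f},
$$
$$
|\nabla^2f|^2=|\nabla_U^2\bar f|^2+2\sum_i|\mathsf A_{e_i}\nabla f|^2+\operatorname{tr}S_{\nabla f}^2.
$$
By Bochner's formula,
$$
|\nabla^2f|^2=\tfrac12\Delta\Gamma(f,f)-\Gamma(f,\Delta f)-(d-2)\Gamma(f,f)\in\mathcal A.
$$
So $|\mathsf A_XY|^2$, $\operatorname{tr}S_X$ and $\operatorname{tr}S_X^2$ are functions on $U$, and they are the same for $\pi$ and $\pi'$. Since $k+m\le4$, three cases remain.

**Case $m=1$.** Let $\theta$ be a unit one-form that vanishes on horizontal vectors. Then
$$
d\theta=\pi^*\Omega+\pi^*\nu\wedge\theta,\qquad\Omega(X,Y)=-2\theta(\mathsf A_XY),\quad\nu(X)=-\operatorname{tr}S_X.
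$$
For $\pi'$ we get the same $\nu$, and $\Omega'(X,Y)^2=\Omega(X,Y)^2$. By analyticity $\Omega'=\pm\Omega$, and we choose the sign of $\theta'$ so that $\Omega'=\Omega$.

On the fiber product of $\pi$ and $\pi'$, we have $d(\theta-\theta')=\nu\wedge(\theta-\theta')$. By Frobenius' theorem, $\theta-\theta'$ has an integral hypersurface through $(p,p')$. It is the graph of a local map that preserves $\pi$ and $\theta$, and hence the metric.

**Case $k=1$.** The fibers are parallel hypersurfaces. If the principal curvatures at a point are $\cot\theta_i$, their sum at signed distance $s$ is $\sum_i\cot(\theta_i-s)$. This is a function on $U$, and it determines the $\cot\theta_i$. So the fibers through $p$ and $p'$ have the same constant principal curvatures.

We use Cartan's classification (Cecil and Ryan, 2015, Chapter 3). In a sphere of dimension at most four, a connected hypersurface with constant principal curvatures is an open part of a sphere, of a product of two spheres, or of a tube around the Veronese surface. Each of these is an orbit of a connected isometry group. Together with its unit normal, it is determined up to congruence by its principal curvatures.

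So an isometry matches the two fibers, the points $p,p'$ and the normals. It then matches the parallel fibers as well.

**Case $k=m=2$.** Let $L$ be the component through $p$ of the common level set of all $f$. Its points are regular, so it is a compact surface, and the local discussion applies all along it with the same base. The lifts $e_1,e_2$ of an orthonormal basis at $\pi(p)$ trivialize its normal bundle. The connection form
$$
\lambda(w)=\langle\nabla_we_1,e_2\rangle=-\langle\mathsf A_{e_1}e_2,w\rangle
$$
has constant norm. The traces of $S_{e_i}$ and $S_{e_i}S_{e_j}$ are constant. Since these are symmetric $2\times2$ matrices, the norm of $[S_{e_1},S_{e_2}]$ is constant too.

By the Ricci equation, this norm is a fixed nonzero multiple of $|d\lambda|$. By Stokes' theorem on the orientation cover, it vanishes. So the shape operators commute, and $S_XE_i=\langle n_i,X\rangle E_i$ for orthonormal tangent vectors $E_1,E_2$ and normal vectors $n_1,n_2$.

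The traces determine $n_1+n_2$ and $n_1^{\otimes2}+n_2^{\otimes2}$. So the pair $\{n_1,n_2\}$ has constant coordinates in $(e_1,e_2)$, the same as for the corresponding surface $L'$. The Gauss curvature is the constant $1+\langle n_1,n_2\rangle$.

If $n_1=n_2$, then $L$ is totally umbilical, hence a round sphere. The form $\lambda$ must vanish somewhere, so $\lambda=0$.

If $n_1\ne n_2$, the principal line fields force the Euler characteristic to vanish, so $\langle n_1,n_2\rangle=-1$. For $i\ne j$, the Codazzi equation reads
$$
\nabla^\perp_{E_i}n_j=\mu_j(n_j-n_i),\qquad\mu_j=\langle\nabla_{E_j}E_j,E_i\rangle.
$$
Taking the inner product with $n_j$ gives $\mu_j(1+|n_j|^2)=0$. So the $E_i$ and the $n_i$ are parallel, and again $\lambda=0$. The frame $(x,E_1,E_2,e_1,e_2)$ along $L$ then satisfies structure equations with constant coefficients, the same as along $L'$.

In both situations, the orthogonal map that sends the frame at $p$ to the frame at $p'$ locally sends $L$ to $L'$. It also sends the parallel fields $e_i$ to $e_i'$. Normal geodesics project to geodesics of $U$, so $\pi'\circ Q=\pi$. This proves the claim. ∎
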